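# On the Universality of Invariant Networks of Fixed Order: A Computational Complexity Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Networks whose layers are equivariant to a permutation group $G$ approximate every continuous $G$-invariant function, provided that their hidden layers may be tensors of high order. Only very low orders are affordable, and Maron, Fetaya, Segol and Lipman (2019) asked for which groups order one is enough. They proved that the group must be 2-closed, a condition now known to be insufficient. We determine the complexity of their question. For every fixed $k\ge1$, we give a necessary and sufficient combinatorial condition for the universality of order-$k$ networks, and we prove that deciding it from generators of $G$ is $\mathsf{coNP}$-complete. Hardness holds for groups whose orbits have bounded size and, when $k=1$, for 2-closed groups. Unless $\mathsf{NP}=\mathsf{coNP}$, the groups with universal first-order networks therefore have no classification by efficiently verifiable structure.

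## 1 Introduction

In many learning problems, the label does not change when the input coordinates are permuted by a group $G\le S_n$. The usual response is to make every linear layer $G$-equivariant. This gives group convolutions for images [CW16], DeepSets for sets [ZKR+17], and invariant graph networks for graphs [MBSL19]. Maron, Fetaya, Segol and Lipman [MFSL19] proved that such networks are universal for every $G$ if their hidden layers may be tensors of sufficiently high order. A regular hidden layer is enough [Rav20], so order $n$ always suffices, while the alternating group needs order linear in $n$ [MFSL19].

A layer of order $k$ has $n^k$ neurons per channel, so only the smallest orders are practical. This leads to the following question, posed for $k=1$ in Section 5 of [MFSL19]:

> *For which permutation groups are invariant networks of a given low order universal?*

First-order networks are universal for the symmetric group and for finite translation groups [ZKR+17, Yar22]. In general, $G$ must be *2-closed*: it must contain every permutation that preserves its orbits on ordered pairs [MFSL19]. This condition was a natural candidate for the answer, but a recent preprint exhibits a 2-closed group whose first-order networks are not universal [2CL27]. That leaves open whether a finer group-theoretic test can take its place.

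We show that no efficient test can, unless $\mathsf P=\mathsf{NP}$. We encode a Boolean formula in a permutation group, so that an input prescribes relative signs along the edges of a graph. To tell orbits apart, a network must multiply these signs around cycles. It can do so once the input breaks a certain auxiliary symmetry, and the only cycles that leave this symmetry intact come from satisfying assignments.

Our results are the following.

- For every permutation group and every order $k$, we characterize universality by two conditions on color refinement (Theorem 4.3). For fixed $k$, this places the problem in $\mathsf{coNP}$.
- For every fixed $k\ge1$, the problem is $\mathsf{coNP}$-complete, even for groups with orbits of bounded size. For $k=1$, it remains so for 2-closed groups (Theorem 5.15).
- Consequently, universality has no short certificates unless $\mathsf{NP}=\mathsf{coNP}$, and finding the least sufficient order is $\mathsf{NP}$-hard (Corollary 5.16).

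**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model and our tools. Section 4 proves the criterion and the upper bound. Section 5 proves hardness, and Section 6 concludes.

## 2 Related Work

We review work on invariant networks and on the refinement algorithms used to analyze them.

### 2.1 Universality of Invariant Networks

The general universality theorems [MFSL19, Rav20, Yar22] use large hidden representations or a generating set of invariants. For a fixed architecture, Pacini et al. [PDLS25] describe the indistinguishable pairs of inputs by a recursive formula, whose evaluation takes superpolynomial time. The passage from separation to approximation in deep networks is studied in [PPL+25]. On the computational side, Hume, Bamberger and Bronstein [HBB26] show that finding the unintended symmetries of an architecture is at least as hard as graph isomorphism. Our first-order hard instances have no unintended permutation symmetries, since they are 2-closed.

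### 2.2 Color Refinement and Computational Complexity

Invariant graph networks have the separating power of the Weisfeiler–Leman (WL) tests [MBSL19, Gee20]. Lemma 4.2 is the routine extension of this correspondence to arbitrary groups. Our criterion uses individualization and refinement, in the style of Tinhofer [Tin91] and Arvind et al. [AKRV17].

The hardness proof borrows three ingredients: the parity twist of Cai, Fürer and Immerman [CFI92], the encoding of satisfiability by paths with forbidden pairs [GMO76], and a fixed-point bound of Liebeck and Saxl [LS91]. Section 5.6 compares our theorem with hardness results for the WL dimension.

## 3 Preliminary

Section 3.1 defines the networks and the decision problem. Section 3.2 describes the functions computed by individual neurons. Section 3.3 introduces the fixed group used in the reduction.

**Notations.** We write $[n]=\{1,\dots,n\}$. A group acting on a set acts on functions by $(g\varphi)(z)=\varphi(g^{-1}z)$. For a space $\mathcal F$ of functions, $\mathcal F^S$ is the subspace fixed by a subgroup $S$. Two points *agree on* a set of functions if every function in the set takes the same value at both.

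If $A$ is an elementary abelian 2-group and $\chi:A\to\{\pm1\}$ is a character, then $\varphi$ has *type* $\chi$ if $a\varphi=\chi(a)\varphi$ for all $a\in A$. Every $A$-stable space is the direct sum of its components of each type.

### 3.1 Invariant Networks

**Definition 3.1** (Order-$k$ network, Definition 3 in [MFSL19]). Let a finite group $G$ act on a set $X$ of size $n$. An *order-$k$ network* is a map $\mathbb R^X\to\mathbb R$ that alternates entrywise ReLU with $G$-equivariant affine maps between spaces $\mathbb R^{X^i}\otimes\mathbb R^c$, where $0\le i\le k$. The depth and the channel counts $c$ are arbitrary.

The group is *$k$-universal* if these networks approximate every continuous $G$-invariant function uniformly on every compact set. Two inputs are *indistinguishable* if they agree on all order-$k$ networks.

A tensor of lower order can be stored as an order-$k$ tensor that ignores some indices. Networks can also be run in parallel, and can copy values through $t=\mathrm{ReLU}(t)-\mathrm{ReLU}(-t)$. We therefore work with *features*. These are the maps $\mathbb R^X\to\mathbb R^{X^k}$ obtained from the input by equivariant affine maps, sums and entrywise ReLU. The network outputs are exactly the sums of the entries of features.

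A ReLU perceptron applied entrywise to several features gives another feature. Such a perceptron can interpolate arbitrary values at finitely many points.

**Fact 3.2.** *A group is $k$-universal if and only if indistinguishable inputs always lie in the same orbit.*

*Proof.* The distance to an orbit is continuous and invariant, which gives necessity. Conversely, the outputs form a vector space that contains the constants and is closed under maxima. If they separate orbits, the lattice form of the Stone–Weierstrass theorem applies to the quotient of any compact $G$-stable set. ∎

**Definition 3.3** (Universality problem). For fixed $k$, the problem $\mathrm{UNIV}_k$ is to decide, given permutations generating a group $G\le\mathrm{Sym}(X)$, whether $G$ is $k$-universal.

### 3.2 Functions Computed by Neurons

**Definition 3.4** (Neuron space). Let $Z\subset\mathbb R^X$ be finite and $G$-stable. Its *neuron space* $\mathcal F\subseteq\mathbb C^Z$ is the complex span of the functions $z\mapsto F(z)_y$, where $F$ is a feature and $y\in X^k$. A subgroup of $G$ is *visible* if it contains the stabilizer $G_y$ of some $y\in X^k$.

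**Lemma 3.5.** *The neuron space is $G$-stable and contains the constants and the input coordinates. For every visible $S$, the space $\mathcal F^S$ is closed under products. Indistinguishable points of $Z$ agree on $\mathcal F^G$.*

*Proof.* The first sentence follows from the definition and equivariance. Let $\varphi=\sum_i c_iF_i(\cdot)_{y_i}$, with real $c_i$, be fixed by $G_y$. Define
$$F(z)_{gy}=\frac1{|G_y|}\sum_{h\in gG_y}\sum_i c_iF_i(z)_{hy_i},$$
with zero entries outside the orbit of $y$. This is an equivariant linear image of the $F_i$, so it is a feature. On $Z$ it satisfies $F(z)_{gy}=\varphi(g^{-1}z)$.

Thus every real element of $\mathcal F^{G_y}$ is the $y$-entry of a feature. Interpolating multiplication at the finitely many relevant values shows that the product of two such elements lies in $\mathcal F$. Real and imaginary parts give the complex case, and a product of $S$-invariant functions is $S$-invariant. Finally, if $\varphi$ is $G$-invariant, the sum of the entries of $F$ is a positive multiple of $\varphi$. ∎

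**Lemma 3.6** (Lifting agreement). *Let $\mathcal F$ be a $G$-stable space of functions on a finite $G$-set, containing the constants, and suppose that $\mathcal F^S$ is closed under products.*

1. *The space $\mathcal F^S$ contains the indicator of each class of points that agree on $\mathcal F^S$.*
2. *If $S\le S'$ and $z,z'$ agree on $\mathcal F^{S'}$, then $gz$ and $z'$ agree on $\mathcal F^S$ for some $g\in S'$.*

*Proof.* The indicator $p$ of the class of $z'$ is a product of factors $(\varphi-\varphi(w))/(\varphi(z')-\varphi(w))$, one for each $w$ outside the class. The function $\sum_{g\in S'}p(g\,\cdot)$ lies in $\mathcal F^{S'}$ and is positive at $z'$. It is therefore positive at $z$. ∎

### 3.3 An Affine Group

Fix
$$M=\mathbb F_7^4,\qquad Q=\mathrm{SL}_4(7),\qquad H=M\rtimes Q .$$
The groups $Q$ and $H$ are perfect, $Q$ acts irreducibly on $M$, and $Q$ is its own normalizer in $H$.

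Let $\mathcal J$ be the conjugacy class of involutions in $Q$ with two eigenspaces of dimension two. It contains the commuting elements $j_1=\mathrm{diag}(1,1,-1,-1)$ and $j_2=\mathrm{diag}(1,-1,1,-1)$, and also $j_1j_2$.

**Fact 3.7** (Special case of the $4/(3q)$ bound in [LS91]). *In a transitive action of $\mathrm{PSL}_4(7)$ on more than one point, every nonidentity element fixes at most a $4/21$ fraction of the points.*

**Lemma 3.8.** *A proper subgroup of $Q$ contains less than one fifth of $\mathcal J$. For $j\in\mathcal J$, a proper subgroup of $H$ contains less than one fifth of the $H$-conjugates of $j$.*

*Proof.* Let $K<Q$ be proper. Since $Q$ is perfect, the product of $K$ with the center is still proper. The fraction of $\mathcal J$ in this product equals the fraction of its cosets fixed by $j$, which is at most $4/21$.

Now let $K<H$ be proper. If its image in $Q$ is proper, use the first claim. Otherwise $K\cap M$ is a proper $Q$-submodule, hence zero. Then $K$ has one element over each element of $\mathcal J$, whereas the conjugacy class has $|(1-j)M|=49$. ∎

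## 4 Complexity of Universality

Section 4.1 shows that indistinguishability of two given inputs can be decided in polynomial time. Section 4.2 derives the criterion and the upper bound.

### 4.1 Computing Indistinguishability

**Definition 4.1** (Refinement). Given inputs $x,x'$, take one copy of $X^k$ for each. Color a tuple $y$ by its $G$-orbit and the list of input values at its entries. Then repeatedly append to the color of $y$ the multiset of pairs
$$\big(\text{$G$-orbit of }(y,y'),\ \text{color of }y'\big),$$
where $y'$ ranges over the same copy. Stop when the partition of the two copies is stable. Write $x\sim x'$ if every final color occurs equally often in both copies.

**Lemma 4.2.** *We have $x\sim x'$ if and only if $x,x'$ are indistinguishable. For fixed $k$ and integer inputs, this can be decided in polynomial time from generators of $G$.*

*Proof.* An affine map is equivariant exactly when its coefficients are constant on the orbits of pairs and its biases are constant on orbits. By induction, the entries of every feature, over both copies, depend only on the final color. Hence $x\sim x'$ implies that all outputs agree.

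Conversely, the indicator of each color class in each round is realized on $\{x,x'\}$ by a feature. Indeed, the counts that define the next round are equivariant linear images of the current indicators, and a perceptron turns the counts into new indicators. Summing the final indicators counts the colors.

The orbits on $X^{2k}$ are computable from generators in polynomial time, and there are at most $2n^k$ rounds. ∎

### 4.2 An Exact Criterion

For $x\in[n]^X$ and $v\in X$, let $x^v$ be $x$ with its entry at $v$ replaced by $0$. Note that $x\sim x'$ forces $x$ and $x'$ to have the same multiset of entries.

**Theorem 4.3** (Criterion for universality). *A group $G\le\mathrm{Sym}(X)$ is $k$-universal if and only if every pair $x\sim x'$ in $[n]^X$ satisfies both of the following conditions.*

1. *If the entries of $x$ are distinct, the permutation carrying $x$ to $x'$ belongs to $G$.*
2. *For every $v\in X$ there is $v'\in X$ with $x'_{v'}=x_v$ and $x^v\sim x'^{v'}$.*

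*Proof.* If $G$ is $k$-universal, then $x'=gx$ for some $g\in G$. The first condition follows, and the second holds with $v'=gv$.

Suppose that both conditions hold but $G$ is not $k$-universal. Among pairs $x\sim x'$ in different orbits, choose one with as many distinct entries as possible. Renaming values injectively affects neither property, so we may assume that $x,x'\in[n]^X$.

By the first condition, some value $x_v$ is repeated. The second gives $x^v\sim x'^{v'}$ with $x'_{v'}=x_v$. This pair has more distinct entries, so $gx^v=x'^{v'}$ for some $g\in G$. Then $gv=v'$, and hence $gx=x'$, a contradiction. ∎

**Corollary 4.4.** *For every fixed $k$, $\mathrm{UNIV}_k\in\mathsf{coNP}$.*

*Proof.* A pair violating Theorem 4.3 can be checked using Lemma 4.2 and the polynomial-time membership test for permutation groups [FHL80]. ∎

## 5 Hardness

Section 5.1 defines the problem from which we reduce, and Section 5.2 attaches a group to each instance. Section 5.3 analyzes the functions that a network can compute for this group. Section 5.4 builds the permutation group for order $k$ and proves both directions of the reduction. Section 5.5 states the results, and Section 5.6 discusses them.

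### 5.1 Consistent Cycle Problem

**Definition 5.1** (Consistent cycle). A *labeled graph* is a simple graph $\Gamma$ on a vertex set $V$ in which each edge has a label $(t,\alpha)$. Here $t\in[s]$ is a *variable* and $\alpha\in\mathbb F_7$ is a *value*. A set of edges is *consistent* if it never gives two different values to the same variable.

**Lemma 5.2** (Compare [GMO76]). *Deciding whether a labeled graph has a consistent cycle is $\mathsf{NP}$-hard, even if every consistent cycle is promised to be chordless and of length at least six.*

*Proof.* Take a 3-CNF formula with $r\ge3$ clauses, and create vertices $v_i$ for $i\in\mathbb Z/r$. For the $l$-th literal of clause $i$, join $v_{i-1}$ to $v_i$ by a new path of two edges. The first edge gives the value $l$ to a variable private to clause $i$. The second gives the literal's variable the truth value that satisfies the literal.

A consistent cycle uses at most one path of each clause, so it uses exactly one. Such a cycle exists if and only if the formula is satisfiable. It has length $2r$, and it has no chord because every edge has an endpoint of degree two. ∎

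### 5.2 The Group of a Labeled Graph

Let $A$ be $\mathbb F_2^V$ modulo the all-ones vector. For $a\in A$, put $a_{uv}=a_u+a_v$ and $\beta_{uv}(a)=(-1)^{a_{uv}}$. Define
$$T=M^{s+1}\rtimes Q,\qquad G_\Gamma=A\times T,$$
where $Q$ acts on each copy of $M$. For $\tau=(m_0,\dots,m_s;q)\in T$, and for an edge $e$ with label $(t,\alpha)$, put
$$\pi_t(\tau)=(m_0,m_t;q),\qquad \lambda_0(\tau)=(m_0;q),\qquad \lambda_e(\tau)=(m_t-\alpha m_0;q).$$
The map $\pi_t$ is a homomorphism onto $T_t=M^2\rtimes Q$. The maps $\lambda_0$ and $\lambda_e$ are homomorphisms onto $H$, and both factor through $\pi_t$.

Whenever we discuss an edge $e$, the letter $t$ denotes its variable. We then identify the translation subgroup of $T_t$ with $M\times M$ through $(\lambda_0,\lambda_e)$.

**Definition 5.3** (Stabilizers). Let $\mathcal S_\Gamma$ consist of the following subgroups of $G_\Gamma$ and all their conjugates.

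| Name | One for each | Consists of the $(a,\tau)$ with |
|---|---|---|
| regular | variable $t$ | $\pi_t(\tau)=1$ |
| pair | choice of distinct $u,v\in V$ | $\lambda_0(\tau)=j_1^{a_{uv}}$ |
| triangle | choice of distinct $u,v,w\in V$ | $\lambda_0(\tau)=j_1^{a_{uv}}j_2^{a_{vw}}$ |
| edge | edge $e$ | $\lambda_e(\tau)=j_1^{a_e}$ |
| bridge | edge $e$, $j\in\mathcal J$, and splitting $M=N_0\oplus N_1$ into $j$-stable planes | $\pi_t(\tau)\in(N_0\times N_1)\,j^{a_e}$ |

For $k=1$, these will be the stabilizers of the input coordinates. Informally, the group $A$ holds one hidden sign per vertex. The triangle orbits let a network multiply relative signs, but they carry no information while the input retains the full symmetry $H$. An input can fix the sign of an edge without breaking $H$ only by committing to the label of that edge. Conflicting commitments break $H$, after which the bridges carry the signs from the edges to the triangles.

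### 5.3 Recovering the Signs

Throughout this subsection, $Z$ is a finite $G_\Gamma$-set and $\mathcal F\subseteq\mathbb C^Z$ is a $G_\Gamma$-stable space containing the constants. We assume that $\mathcal F^S$ is closed under products for every $S\in\mathcal S_\Gamma$. Put
$$\mathcal E_t=\mathcal F^{A\times\ker\pi_t},\qquad \mathcal E_0=\mathcal F^{A\times\ker\lambda_0}\subseteq\mathcal E_t .$$
These are $G_\Gamma$-stable algebras. Fix two points $x,x'\in Z$ that agree on every $\mathcal E_t$.

The group $T_t$ permutes the classes of points that agree on $\mathcal E_t$. Let $K_t\le T_t$ be the stabilizer of the class containing $x$ and $x'$, and let $R_t$ be the subgroup of translations in $K_t$. Define $K_0\le H$ in the same way from $\mathcal E_0$. Lemma 3.6 gives $\lambda_0(K_t)=K_0$.

Let $\omega$ be a primitive seventh root of unity. A function fixed by $\ker\pi_t$ has *weight* $\xi=(\nu,\mu)\in M^*\times M^*$ if $m\varphi=\omega^{\xi(m)}\varphi$ for all translations $m\in T_t$. In that case $q\varphi$ has weight $q\xi=\xi\circ q^{-1}$ for $q\in Q$. The weight is *admissible* if $\nu=0$, or $\mu=0$, or $\nu$ and $\mu$ are linearly independent.

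Call $\varphi$ *centered* if $\sum_{\tau\in T}\tau\varphi=0$. This holds whenever some element of $T$ negates $\varphi$. We use three kinds of $G_\Gamma$-stable subspaces of $\mathcal F$.

- $\mathcal V_{uv}$ consists of the centered functions of type $\beta_{uv}$ fixed by $\ker\lambda_0$.
- $\mathcal U_e$ consists of the centered functions of type $\beta_e$ fixed by $\ker\lambda_e$.
- $\mathcal W_e$ is spanned by the centered functions of type $\beta_e$ that are fixed by $\ker\pi_t$ and have an admissible weight.

Thus $\mathcal V_e$ and $\mathcal U_e$ are the parts of $\mathcal W_e$ with $\mu=0$ and with $\nu=0$, respectively.

**Lemma 5.4** (Decomposition). *Let $S\in\mathcal S_\Gamma$. The type components of a function in $\mathcal F^S$ also lie in $\mathcal F^S$. The component of trivial type lies in some $\mathcal E_t$. Each other component lies in some $\mathcal V_{uv}$ for pair and triangle subgroups, and in $\mathcal W_e$ for edge and bridge subgroups.*

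*Proof.* The first claim holds because $A$ is central. The second holds because $S$ contains $\ker\pi_t$ for some $t$. The possible nontrivial types are $\beta_{uv}$ for a pair, $\beta_{uv},\beta_{vw},\beta_{uw}$ for a triangle, and $\beta_e$ for an edge or a bridge.

For each such type $\beta$, some $(a,\tau)\in S$ has $\beta(a)=-1$. Then $\tau$ negates the component, so the component is centered. For a bridge, the weights vanish on $N_0\times N_1$. They are admissible because the annihilators of $N_0$ and $N_1$ intersect in zero. ∎

**Lemma 5.5** (One sign per space). *If $z,z'$ agree on $\mathcal E_0$, there is a sign $\varepsilon$ such that $\varphi(z')=\varepsilon\varphi(z)$ for all $\varphi\in\mathcal V_{uv}$. The same holds with $\mathcal E_t$ and $\mathcal U_e$ in place of $\mathcal E_0$ and $\mathcal V_{uv}$.*

*Proof.* The group $H$ acts on $\mathcal V_{uv}$ through $\lambda_0$. Consider the two linear functionals $d_\pm(\varphi)=\varphi(z')\mp\varphi(z)$.

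Let $\iota\in H$ be a conjugate of $j_1$. A function $\varphi\in\mathcal V_{uv}$ with $\iota\varphi=-\varphi$ is fixed by a pair subgroup. Hence $\varphi^2\in\mathcal E_0$, and $d_+(\varphi)d_-(\varphi)=0$. A vector space is not a union of two proper subspaces, so one of $d_\pm$ vanishes on the whole $(-1)$-eigenspace of $\iota$. Equivalently, $\iota$ fixes that functional.

The stabilizers of $d_+$ and $d_-$ therefore cover the conjugacy class of $j_1$. By Lemma 3.8, one of them is $H$. An $H$-invariant functional vanishes on centered functions, which proves the claim. For $\mathcal U_e$, use $\lambda_e$ and the edge subgroups. ∎

Let $\xi$ be a nonzero admissible weight. Call $j\in\mathcal J$ *adapted* to $\xi$ if $j\xi\ne\xi$ and there is a splitting $M=N_0\oplus N_1$ into $j$-stable planes such that $\xi$ vanishes on $N_0\times N_1$ and $j$ acts nontrivially on $M/N_0$.

**Lemma 5.6.** *More than half of the elements of $\mathcal J$ are adapted to $\xi$.*

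*Proof.* Write $\xi=(\nu,\mu)$, and choose independent $\nu',\mu'$ with $\nu\in\{0,\nu'\}$ and $\mu\in\{0,\mu'\}$. If $\nu',j\nu',\mu',j\mu'$ form a basis, then $j$ is adapted, with
$$N_0=\ker\nu'\cap\ker j\nu',\qquad N_1=\ker\mu'\cap\ker j\mu' .$$
They form a basis exactly when the projections of $\nu',\mu'$ to each eigenspace of $j$ are independent. Since $Q$ is transitive on independent pairs, we may fix $j$ and choose the pair at random. The probability is at least $(|\mathrm{GL}_2(7)|/7^4)^2>1/2$. ∎

**Lemma 5.7** (Weights that occur). *Let $z\in\{x,x'\}$. If $\varphi\in\mathcal W_e$ has weight $\xi$ and $\varphi(z)\neq0$, then $\xi$ vanishes on $R_t$. Consequently, $\psi(rz)=\psi(z)$ for all $\psi\in\mathcal W_e$ and $r\in R_t$.*

*Proof.* Assume $\xi\ne0$, and take an adapted $j$. The function $\varphi-j\varphi$ is fixed by a bridge subgroup, so its square lies in $\mathcal E_t$. Hence the function
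$$m\longmapsto\big((\varphi-j\varphi)(mz)\big)^2$$
on $M\times M$ is constant on cosets of $R_t$. Its Fourier expansion involves the three distinct frequencies $-2\xi$, $-\xi-j\xi$ and $-2j\xi$. The first has coefficient $\varphi(z)^2\ne0$, so $\xi$ vanishes on $R_t$. The last claim follows by decomposing $\psi$ into weights. ∎

We first treat the case in which the symmetry $H$ is intact.

**Lemma 5.8** (Intact symmetry). *Suppose that $K_0=H$.*

1. *Every function in every $\mathcal V_{uv}$ vanishes at $x$ and $x'$.*
2. *Each edge $e$ has a sign $\varepsilon_e$ with $\varphi(x')=\varepsilon_e\varphi(x)$ for all $\varphi\in\mathcal W_e$.*
3. *The edges $e$ for which some function in $\mathcal W_e$ is nonzero at $x$ form a consistent set.*

*Proof.* All $T$-translates of $x$ agree on $\mathcal E_0$. By Lemma 5.5, every element of $H$ multiplies the functional $\varphi\mapsto\varphi(x)$ on $\mathcal V_{uv}$ by a sign. Since $H$ is perfect, this functional is invariant, and hence zero. The same applies to $x'$.

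Since $K_t$ maps onto $H$, the group $R_t$ is $Q$-stable and projects onto the first factor of $M\times M$. Its annihilator $R_t^\perp$ is therefore $Q$-stable and contains no weight $(\nu,0)$ with $\nu\ne0$. It also contains no independent pair $(\nu,\mu)$. Otherwise, some $q\in Q$ would fix $\mu$ and move $\nu$, giving $(q\nu-\nu,0)\in R_t^\perp$.

By Lemma 5.7, a function in $\mathcal W_e$ thus has the same values at $x,x'$ as its component in $\mathcal U_e$. Lemma 5.5 now gives the second claim.

Suppose that some function in $\mathcal W_e$ is nonzero at $x$. Functions of weight zero lie in $\mathcal V_e$, so $(0,\mu)\in R_t^\perp$ for some $\mu\neq0$. By $Q$-stability, this holds for every $\mu$. If $e$ has label $(t,\alpha)$, it follows that $m_t=\alpha m_0$ throughout $R_t$. Since $m_0$ takes every value on $R_t$, the value $\alpha$ is determined by $t$. ∎

The next two lemmas treat the case in which the symmetry is broken.

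**Lemma 5.9** (Crossing a bridge). *Suppose that $K_0\ne H$. For every $\varphi\in\mathcal W_e$, some function in $\mathcal V_e$ has the same values as $\varphi$ at $x$ and $x'$.*

*Proof.* By linearity, we may assume that $\varphi$ has a weight $\xi\ne0$. Choose an adapted $j$, with planes $N_0,N_1$, and put $N=N_0\times N_1$. If the image of $K_0$ in $Q$ is proper, choose $j$ outside that image, using Lemmas 3.8 and 5.6.

For $m\in M\times M$, let $\iota_m=mjm^{-1}\in T_t$. Call $m$ *good* if $\lambda_0(N\iota_m)$ is disjoint from $K_0$. If the image of $K_0$ in $Q$ is proper, every $m$ is good.

Otherwise, $K_0\cap M$ is a proper $Q$-submodule, so $K_0$ has exactly one element $(c;j)$ over $j$. Then $m$ fails to be good only if its first component $m_0$ satisfies $(1-j)m_0\in c+N_0$. Since $j$ acts nontrivially on $M/N_0$, this happens for at most one seventh of all $m$.

Fix a good $m$. Put $I=N\langle\iota_m\rangle$ and
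$$\varphi_m=\varphi-\iota_m\varphi=\varphi-\omega^{(j\xi-\xi)(m)}\,j\varphi .$$
Let $p\in\mathcal E_t$ be the indicator of the union of the $I$-translates of the $\mathcal E_t$-class of $x$. Both $p$ and $\varphi_m$ are fixed by the same bridge subgroup, so $p\varphi_m\in\mathcal F$. Define
$$\psi(z)=\sum_{g\in 0\times M}p(gz)\,\varphi_m(gz).$$
This function has type $\beta_e$, is fixed by $\ker\lambda_0$, and is negated by $\iota_m$. Hence $\psi\in\mathcal V_e$.

Let $z\in\{x,x'\}$. We have $p(gz)=1$ exactly when $g=\sigma\kappa$ with $\sigma\in I$ and $\kappa\in K_t$. For $g\in0\times M$, this gives $\lambda_0(\sigma)=\lambda_0(\kappa)^{-1}\in K_0$. Since $m$ is good, $\sigma\in N$, and hence $\kappa\in R_t$. By Lemma 5.7, $\varphi_m(gz)=\varphi_m(z)$. Therefore
$$\psi(z)=|(0\times M)\cap IK_t|\cdot\varphi_m(z),$$
with the same positive factor for $x$ and $x'$.

The lemma thus holds for $\varphi_m$ whenever $m$ is good. The nonzero linear form $j\xi-\xi$ takes each value on only one seventh of $M\times M$, so it takes different values at two good points. Then $\varphi$ is a linear combination of the two corresponding functions $\varphi_m$. ∎

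Call a pair $uv$ *active* if some function in $\mathcal V_{uv}$ is nonzero at $x$. An active pair has a unique sign $\varepsilon_{uv}$, given by Lemma 5.5 for $x,x'$.

**Lemma 5.10** (Closing a triangle). *If $u,v,w$ are distinct and $uv,vw$ are active, then $uw$ is active and $\varepsilon_{uw}=\varepsilon_{uv}\varepsilon_{vw}$. The function witnessing this can be chosen to be fixed by a triangle subgroup.*

*Proof.* Lemma 5.8 shows that $K_0\ne H$. The stabilizers in $H$ of evaluation at $x$ on $\mathcal V_{uv}$ and on $\mathcal V_{vw}$ are also proper. By Lemma 3.8 and a union bound over five events, we can conjugate $(j_1,j_2)$ to a pair $(\iota_1,\iota_2)$ such that:

- none of $\iota_1,\iota_2,\iota_1\iota_2$ lies in $K_0$;
- $\iota_1$ lies outside the first stabilizer, and $\iota_2$ lies outside the second.

The second property gives $\varphi_1\in\mathcal V_{uv}$ and $\varphi_2\in\mathcal V_{vw}$ with $\iota_l\varphi_l=-\varphi_l$ and $\varphi_l(x)\ne0$ for $l=1,2$.

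Let $p$ be the indicator of the $\mathcal E_0$-class of $x$. The product $f_l=(p+\iota_lp)\varphi_l$ lies in $\mathcal F$, because its factors are fixed by a common pair subgroup. Put
$$\psi_1=f_1+\iota_2f_1,\qquad\psi_2=f_2+\iota_1f_2 .$$
By the first property, $\psi_l$ and $\varphi_l$ have the same values at $x$ and $x'$.

Each $\psi_l$ is negated by $\iota_l$ and fixed by the other involution. Both are therefore fixed by the same triangle subgroup. Their product lies in $\mathcal F$, has type $\beta_{uw}$, and is negated by $\iota_1$, so it lies in $\mathcal V_{uw}$. It is nonzero at $x$, and its value at $x'$ is $\varepsilon_{uv}\varepsilon_{vw}$ times its value at $x$. ∎

**Lemma 5.11** (Recovering all signs). *If $K_0\ne H$, or if $\Gamma$ has no consistent cycle, then there is $a\in A$ such that $ax$ and $x'$ agree on $\mathcal F^S$ for every $S\in\mathcal S_\Gamma$.*

*Proof.* By Lemma 5.4, it suffices to obtain agreement on all the spaces $\mathcal V_{uv}$ and $\mathcal W_e$.

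Suppose that $K_0\neq H$. By Lemma 5.10, the active pairs form disjoint cliques, and the signs multiply to one around every triangle. Hence some $a$ has $\beta_{uv}(a)=\varepsilon_{uv}$ for all active pairs. Then $ax$ and $x'$ agree on every $\mathcal V_{uv}$. By Lemma 5.9, they also agree on every $\mathcal W_e$.

Suppose that $K_0=H$. The consistent set in Lemma 5.8 is then a forest, so some $a$ has $\beta_e(a)=\varepsilon_e$ on all its edges. The remaining spaces vanish at both points. ∎

### 5.4 The Reduction

For order $k$, we split each sign into $k$ additive shares. A neuron must then spend all $k$ of its indices to see that sign.

**Definition 5.12** (The permutation group). A *cell* $c$ is either an edge of $\Gamma$, viewed as a labeled graph on two vertices, or a triple of vertices, viewed as a graph without edges. Section 5.2 assigns to it a group $G_c=A_c\times T$, with the same $T$, and a family $\mathcal S_c$. Put
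$$B=A\times\prod_cA_c^{k-1},\qquad G=B\times T .$$
For $b=(a,\eta)\in B$, define
$$\theta_{c,0}(b)=a|_c+\sum_{i=1}^{k-1}\eta_{c,i},\qquad \theta_{c,i}(b)=\eta_{c,i}\quad(1\le i<k).$$
The set $X$ has $k$ *parts* for each cell.

- Part $(c,0)$ is the disjoint union of the coset spaces $G_c/S$, for $S\in\mathcal S_c$. The element $(b,\tau)$ acts on it as $(\theta_{c,0}(b),\tau)$.
- For $1\le i<k$, part $(c,i)$ is a copy of $A_c$. The element $(b,\tau)$ acts on it by adding $\theta_{c,i}(b)$.

Every orbit has at most $4|M^2\rtimes Q|$ points, and each $\mathcal S_c$ has at most $s+O(1)$ members. For fixed $k$, generators of the image of $G$ in $\mathrm{Sym}(X)$ are therefore computable in polynomial time. The networks depend only on this image.

**Lemma 5.13** (No consistent cycle). *Let $x,x'\in\mathbb R^X$ be indistinguishable. If $\Gamma$ has no consistent cycle, or if the entries of $x$ are distinct, then $x'\in Gx$.*

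*Proof.* Let $\mathcal F$ be the neuron space of $Z=Gx\cup Gx'$.

*Step 1: aligning $T$.* The subgroups $B\times\ker\lambda_0$ and $B\times\ker\pi_t$ are visible. Write $\mathcal E_0$ and $\mathcal E_t$ for their fixed spaces. By Lemmas 3.5 and 3.6, we may replace $x$ by a translate that agrees with $x'$ on $\mathcal E_0$.

For each $t$, Lemma 3.6 then gives a translation in the coordinate $m_t$ that produces agreement on $\mathcal E_t$. It does not affect the other variables. We may therefore assume agreement on every $\mathcal E_t$.

*Step 2: applying Lemma 5.11.* For any quotient map of $G$, the functions fixed by its kernel can be regarded as functions on the kernel's orbits in $Z$. The quotient group acts on these orbits.

Consider first the projection $G\to G_\Gamma$. Every $S\in\mathcal S_\Gamma$ is the preimage of a member of some $\mathcal S_c$. Its preimage in $G$ thus contains the stabilizer of a tuple with one point in each part of $c$, and is visible. If the entries of $x$ are distinct, the regular orbits make each $K_t$ trivial, so $K_0$ is trivial. Under either hypothesis, Lemma 5.11 gives an element $a\in A$, which we now fix.

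For each part $(c,i)$, let $\mathcal G_{c,i}$ be the union of the spaces $\mathcal F^{G_v}$ over its points $v$. The group $B$ acts on these functions through $\theta_{c,i}$, so their types are characters of $A_c$. Let $C_{c,i}$ be the set of $d\in A_c$ such that
$$\varphi(x')=\chi(d)\varphi(x)\quad\text{for all characters }\chi\text{ and all }\varphi\in\mathcal G_{c,i}\text{ of type }\chi .$$
This set is nonempty. For $i\ge1$, this is Lemma 3.6. For $i=0$, it is Lemma 5.11 applied to the quotient $G\to G_c$, since a cell has no cycle.

*Step 3: combining the parts.* Let $D_{c,i}$ be the set of types of functions in $\mathcal G_{c,i}$ that are nonzero at $x$. This set is a group:

- for $i\ge1$, because $\mathcal G_{c,i}$ is an algebra;
- for an edge cell, because $|A_c|=2$;
- for a triple and $i=0$, by Lemmas 5.4 and 5.10.

The set $C_{c,i}$ is a coset of $D_{c,i}^\perp$. Hence $\sum_iC_{c,i}$ is a coset of $(\bigcap_iD_{c,i})^\perp$.

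Let $\chi\in\bigcap_iD_{c,i}$, and choose $\varphi_i\in\mathcal G_{c,i}$ of type $\chi$ with $\varphi_i(x)\ne0$. These $k$ functions are fixed by the stabilizer of one $k$-tuple, so their product $\varphi$ lies in $\mathcal F$. The contributions of $\eta$ cancel, so $\varphi$ is fixed by the preimage of a member of $\mathcal S_\Gamma$. By the choice of $a$,
$$\chi(a|_c)=\frac{\varphi(x')}{\varphi(x)}=\prod_i\frac{\varphi_i(x')}{\varphi_i(x)} .$$
The right side is the value of $\chi$ on $\sum_iC_{c,i}$. Thus $a|_c\in\sum_iC_{c,i}$.

We can therefore choose $\eta$, cell by cell, so that $b=(a,\eta)$ satisfies $\theta_{c,i}(b)\in C_{c,i}$ for all $c$ and $i$. Every input coordinate belongs to some $\mathcal G_{c,i}$, as do its type components. Hence $bx=x'$. ∎

**Lemma 5.14** (A consistent cycle). *If $\Gamma$ has a chordless consistent cycle $C$ of length at least six, then $G$ is not $k$-universal.*

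*Proof.* Choose values $\alpha_t$ for all variables, extending the labels on $C$. Put
$$K=\{(m_0,\dots,m_s;q)\in T:\ m_t=\alpha_tm_0\text{ for all }t\in[s]\}.$$
Then $\lambda_0(K)=H$, while $\lambda_e(K)=Q$ for every $e\in C$.

The *shares* of an edge $e\in C$ are the $k$ characters $\chi_{e,i}=\beta_e\circ\theta_{e,i}$ of $B$. Their product is $\beta_e(a)$. Let $D$ be the group generated by all $k|C|$ shares. A product of distinct shares that does not depend on $\eta$ contains either all or none of the shares of each edge. Hence the only nontrivial relation among the shares is that the product of all of them is $1$.

*Step 1: two inputs in different orbits.* The coset space of the edge subgroup of $e$ can be identified with $H$. The element $(a,\tau)\in G_e$ acts on it by $h\mapsto\lambda_e(\tau)\,h\,j_1^{a_e}$. Fix a translation $h\in M$ that does not commute with $j_1$, so that $Qh\ne Qhj_1$.

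For $e\in C$, let $f_{e,0}=\mathbf 1_{Qh}-\mathbf 1_{Qhj_1}$ on this orbit. For $i\ge1$, let $f_{e,i}=\beta_e$ on part $(e,i)$. Extend these functions by zero. Each $f_{e,i}$ is $K$-invariant and has type $\chi_{e,i}$. Fix $e_0\in C$, and put
$$x=\sum_{e\in C}\sum_{i=0}^{k-1}f_{e,i},\qquad x'=x-2f_{e_0,0}.$$

Suppose that $(b,\tau)x=x'$. For $e\in C$, left multiplication by $\lambda_e(\tau)$ must send $Qh$ to $Qh$ or to $Qhj_1$. Both sets have left stabilizer $Q$, so $\lambda_e(\tau)$ normalizes $Q$. It therefore lies in $Q$ and fixes $f_{e,0}$. Thus exactly one share takes the value $-1$ at $b$, contradicting the relation.

*Step 2: the types on an orbit of tuples.* Let $O$ be the $(B\times K)$-orbit of $y\in X^k$. Let $U_O$ be the set of types of nonzero $K$-invariant functions on $O$. This is the group of characters that are trivial on every $b$ for which some $(b,\kappa)\in B\times K$ fixes $y$.

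Call a part *used* if it contains an entry of $y$. At most $k$ parts are used. We claim that every $\chi\in U_O\cap D$ is a product of shares belonging to used parts.

The character $\chi$ is trivial on the common kernel of the used maps $\theta_{c,i}$. Hence
$$\chi=\prod_{c,i}\psi_{c,i}\circ\theta_{c,i},$$
where $\psi_{c,i}$ is a character of $A_c$ that is trivial for unused parts.

Let $c$ be a cell that is not an edge of $C$. Since $\chi$ does not depend on $\eta_{c,i}$, we have $\psi_{c,i}=\psi_{c,0}$ for all $i$. Suppose that this character is nontrivial. Then $y$ consists of one point from each part of $c$, and $\chi=\beta_{uv}(a)$ for two vertices $u,v$ of $c$. There are two cases.

- If $c$ is an edge, then $\chi\in D$ forces $u$ and $v$ to lie on $C$. This makes $c$ a chord, a contradiction.
- If $c$ is a triple, take $b=(a,0)$ with $\beta_{uv}(a)=-1$. Both $b$ and $K$ fix the parts with $i\ge1$. On each orbit in part $(c,0)$, either $B$ acts trivially or $K$ acts transitively, because $\lambda_0(K)=H$. So some $(b,\kappa)$ fixes $y$, contradicting $\chi(b)=-1$.

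Only cells in $C$ can therefore contribute, which proves the claim.

*Step 3: induction over the network.* Let $D_0$ be the set of products of at most $k$ distinct shares. These expressions are unique, because $2k<k|C|$. Put $\delta(\chi)=-1$ if $\chi_{e_0,0}$ occurs in $\chi\in D_0$, and $\delta(\chi)=1$ otherwise.

Call two tensors $w,w'$ *matched* if
$$w=\sum_{\chi\in D_0}w_\chi,\qquad w'=\sum_{\chi\in D_0}\delta(\chi)w_\chi,$$
where each $w_\chi$ is $K$-invariant and has type $\chi$. The inputs $x,x'$ are matched. Sums and equivariant affine maps preserve matched pairs.

Consider an orbit $O$ as in Step 2. By the claim, $W=U_O\cap D_0=U_O\cap D$ is a group on which $\delta$ is multiplicative. So some $b_O\in B$ satisfies $\delta(\chi)=\chi(b_O)$ for all $\chi\in W$. A pair is matched on $O$ exactly when, on that orbit, $w$ is invariant under $W^\perp\times K$ and $w'=b_Ow$. Every entrywise activation preserves both conditions.

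Thus $F(x)$ and $F(x')$ are matched for every feature $F$. Only the trivial type contributes to the sum of the entries, and $\delta(1)=1$. So $x,x'$ are indistinguishable, and Fact 3.2 finishes the proof. ∎

### 5.5 Hardness Results

**Theorem 5.15** (Main result). *For every fixed $k\ge1$, the problem $\mathrm{UNIV}_k$ is $\mathsf{coNP}$-complete under polynomial-time many-one reductions. It is hard even for groups whose orbit sizes are bounded by an absolute constant. For $k=1$, it is hard even if these groups are also 2-closed.*

*Proof.* Membership is Corollary 4.4. Let $\Gamma$ be an instance from Lemma 5.2. By Lemmas 5.13 and 5.14 and Fact 3.2, the group of Definition 5.12 is $k$-universal exactly when $\Gamma$ has no consistent cycle.

Now let $k=1$, and let $\sigma\in\mathrm{Sym}(X)$ preserve all $G$-orbits on ordered pairs. Then $\sigma$ commutes with every layer, so $x$ and $\sigma x$ are indistinguishable for every input $x$. Take $x$ with distinct entries. Lemma 5.13 gives $\sigma x\in Gx$, so $\sigma$ lies in the image of $G$. Thus this image is 2-closed for every $\Gamma$. ∎

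**Corollary 5.16.** *Fix $k\ge1$. Unless $\mathsf{NP}=\mathsf{coNP}$, the $k$-universal groups cannot be characterized by the existence of a structure of polynomial size that can be checked in polynomial time. Moreover, computing the least positive order for which a given group is universal is $\mathsf{NP}$-hard.*

*Proof.* Such a characterization would put $\mathrm{UNIV}_k$ in $\mathsf{NP}$. Knowing the least order decides $\mathrm{UNIV}_1$. ∎

**Remark 5.17.** The failure in Lemma 5.14 persists with arbitrary entrywise activations and with equivariant bilinear layers between tensors of order at most $k$. A bilinear map sends components of types $\chi,\chi'\in D_0$ to a $K$-invariant tensor of type $\chi\chi'$. If that tensor is nonzero, Step 2 gives $\chi\chi'\in D_0$. Then $\delta(\chi\chi')=\delta(\chi)\delta(\chi')$, because $3k<k|C|$. Adding such layers therefore leaves the problem $\mathsf{coNP}$-hard.

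### 5.6 Discussion

**Comparison with 2-closedness.** The counterexample of [2CL27] shows that one candidate criterion fails. Corollary 5.16 rules out every efficiently verifiable replacement, assuming $\mathsf{NP}\ne\mathsf{coNP}$. The proof also locates the difficulty. By Lemma 5.13, the networks for our groups always identify the orbit of an input with distinct entries. The hardness comes entirely from inputs with repeated values, such as the $\{0,\pm1\}$-valued inputs in Lemma 5.14.

**Comparison with the WL dimension.** Deciding whether $k$-WL identifies a given graph is $\mathsf{NP}$-hard [LRS25], and a recent preprint proves $\mathsf{EXPTIME}$-completeness [OAI26]. In both results, $k$ is part of the input. For $k=1$, that problem is solvable in polynomial time [AKRV17]. Universality instead asks whether one architecture identifies all of its inputs, and this question is hard already at order one.

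## 6 Conclusion

We gave an exact criterion for the universality of invariant networks of any given order, and proved that deciding it is $\mathsf{coNP}$-complete for every fixed order. Assuming $\mathsf{NP}\neq\mathsf{coNP}$, the general classification problem of [MFSL19] therefore has no efficiently verifiable solution.

The theorem is a worst-case statement. Its hard groups are nonsolvable and have many orbits, whose sizes are bounded by a large constant. It does not exclude classifications within particular families, and we leave the complexity open for transitive groups and for abelian groups.
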